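# A short convergence proof for a derivative-free projection method for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Yuan proposed a spectral CG_DESCENT projection method for monotone equations with convex constraints, and showed that its residuals have lower limit zero. We give a short, self-contained proof that every infinite sequence generated by the method converges to a solution. The hypotheses are those used in Yuan's argument: a solution exists, and the mapping is monotone and Lipschitz continuous on $\mathbb R^n$ with constant $L<4-r$, where $r$ is a parameter of the method. A rescaling replaces the estimates of the conjugate gradient parameter, and one fixed trial step replaces the analysis of rejected steps. Examples show that solvability, monotonicity outside the constraint set, and the restriction on $L$ cannot be omitted.

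**KEYWORDS:** conjugate gradient method, hyperplane projection, backtracking line search, global convergence

**MSC2010:** 90C30 65K05

## INTRODUCTION

This paper concerns the problem

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

for a nonempty closed convex set $\Omega\subseteq\mathbb R^n$ and a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ that is monotone:

$$(F(x)-F(y))^{\mathrm T}(x-y)\geqslant0,\quad\forall x,y\in\mathbb R^n. \tag{2}$$

Many methods for (1) descend from that of Solodov and Svaiter [1]. A line search finds a hyperplane separating the current point from the solutions, and the point is projected onto it. Zhang and Zhou [2] used this scheme with a spectral gradient direction. Yuan [3] added a conjugate gradient term of the CG_DESCENT type of Hager and Zhang [4]. The main theorem of Ref. 3 is that $\liminf_{k\to\infty}\|F(x_k)\|=0$. Its proof uses (2), the existence of a solution, and a Lipschitz constant $L<4-r$, where $r\in(0,1)$ is a parameter.

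General frameworks for such methods were later developed by Gonçalves and Menezes [5], Ou and Li [6], and Jin et al [7]. Convergence of the whole sequence is known there, once the directions have been shown to satisfy suitable descent and growth conditions. The shortest arguments known to us, including the recent ones of Hamiss et al [8], study the last step $\alpha_k/\rho$ rejected by the line search along the direction $d_k$. They are of two kinds.

The first kind (Ref. 3; Theorems 2 and 3 of Ref. 8) applies the Lipschitz condition at the rejected point to bound $\alpha_k$ from below. For Yuan's method, a complete proof of this kind must also bound $F$ at the rejected points and treat the iterations in which no step is rejected. The second kind (Theorem 4.1 of Ref. 7; Theorem 1 of Ref. 8) is the closest to ours. It assumes that the residuals stay away from zero, bounds $\|d_k\|$ from below, deduces $\alpha_k\to0$, and passes to the limit along a subsequence of rejected points. A second subsequence is then taken if convergence of the iterates is wanted.

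In this paper we prove Yuan's theorem, under the same hypotheses, with two simplifications. First, the direction formula is homogeneous of degree zero in the secant pair. After normalizing that pair, the directions are bounded by inspection and descent is a completed square, so the conjugate gradient parameter is never estimated. Second, we run the line search once, at a cluster point. A step that passes the test strictly there also passes it nearby. No rejected point or step-size formula is needed, there is no case $\alpha_k=1$ to separate, and one subsequence gives convergence of the whole sequence. The same observation shows that the line search terminates.

The tools are classical. The projection inequality in Lemma 2 and its use at a cluster point come from Ref. 1, and the completed square is a form of the descent argument of Refs. 3 and 4. Keeping one trial step fixed near a cluster point is familiar from the analysis of Armijo's rule in minimization; see Polak [9]. Our contribution is the shorter proof assembled from these tools, together with the examples.

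The next section recalls the method, and the third section contains the proof. The last section, which the proof does not use, shows why the hypotheses are needed.

## ALGORITHM

We write $F_k=F(x_k)$ and let $P_\Omega$ be the Euclidean projection onto $\Omega$. The only property of $P_\Omega$ that we need is the standard inequality

$$\|P_\Omega(x)-y\|\leqslant\|x-y\|,\quad\forall x\in\mathbb R^n,\ y\in\Omega. \tag{3}$$

For $\sigma>0$, the line search of Ref. 3 tests the sign of the continuous function

$$\varphi(x,d,\alpha)=F(x+\alpha d)^{\mathrm T}d+\sigma\alpha\|F(x+\alpha d)\|\,\|d\|^2 .$$

Note that $\varphi(x,d,0)=F(x)^{\mathrm T}d$.

**Algorithm 1** (Yuan [3])

*Step 1:* Choose $x_0\in\mathbb R^n$, $\sigma>0$ and $\rho,r\in(0,1)$. Put $d_0=-F_0$ and $k=0$.

*Step 2:* Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest of $1,\rho,\rho^2,\dots$ for which

$$\varphi(x_k,d_k,\alpha_k)\leqslant0. \tag{4}$$

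*Step 3:* Put

$$x_{k+1}=P_\Omega\big(x_k-\lambda_kF(z_k)\big),\qquad\lambda_k=\frac{F(z_k)^{\mathrm T}(x_k-z_k)}{\|F(z_k)\|^2}. \tag{5}$$

*Step 4:* Increase $k$ by one, and stop if $F_k=0$. Otherwise, with $s=x_k-x_{k-1}$ and $w=F_k-F_{k-1}+rs$, put

$$d_k=-\frac{\|s\|^2}{s^{\mathrm T}w}F_k+\left(\frac{w^{\mathrm T}F_k}{s^{\mathrm T}w}-\frac{\|w\|^2\,s^{\mathrm T}F_k}{(s^{\mathrm T}w)^2}\right)s \tag{6}$$

and return to Step 2.

**Remark 1** The direction (6) does not change when $s$ and $w$ are multiplied by the same nonzero number.

## GLOBAL CONVERGENCE

We work under the following assumption.

**Assumption A** Problem (1) has a solution, $F$ satisfies (2), and for some $0<L<4-r$,

$$\|F(x)-F(y)\|\leqslant L\|x-y\|,\quad\forall x,y\in\mathbb R^n. \tag{7}$$

This collects the hypotheses used in Ref. 3. There, (7) is Assumption H and $L<4-r$ is imposed just before Lemma 1. Lemma 3 of that paper takes a solution and applies monotonicity at $z_k$, which need not lie in $\Omega$.

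As in Ref. 3, the limit statements concern an infinite run of Algorithm 1, so the denominators in (5) and (6) are nonzero. Finite runs are described in Remark 2.

**Lemma 1** *Under Assumption A, with $c=1/(L+r)-\frac14>0$,*

$$F_k^{\mathrm T}d_k\leqslant-c\|F_k\|^2,\quad\forall k\geqslant1. \tag{8}$$

*Moreover, if $\{F_k\}$ is bounded, then so is $\{d_k\}$.*

*Proof:* By Remark 1 we may divide $s$ and $w$ by $\|s\|$. Then $\|s\|=1$, and (2) and (7) give

$$r\leqslant s^{\mathrm T}w\leqslant\|w\|\leqslant L+r.$$

So in (6) the vectors $s,w$ are bounded and the denominators are bounded away from zero, which proves the second claim. With $\theta=1/s^{\mathrm T}w\geqslant1/(L+r)$ and $q=\theta(s^{\mathrm T}F_k)w$, formula (6) gives

$$F_k^{\mathrm T}d_k=-\theta\|F_k\|^2+q^{\mathrm T}F_k-\|q\|^2=-(\theta-\tfrac14)\|F_k\|^2-\|q-\tfrac12F_k\|^2,$$

which proves (8). □

**Lemma 2** *Under Assumption A, $\{\|x_k-\bar x\|\}$ is nonincreasing for every solution $\bar x$ of (1), and $\alpha_kd_k\to0$.*

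*Proof:* Multiplying (4) by $\alpha_k/\|F(z_k)\|$ gives $\lambda_k\|F(z_k)\|\geqslant\sigma\|\alpha_kd_k\|^2$. In particular $\lambda_k\geqslant0$. The vector $p=\lambda_kF(z_k)$ therefore satisfies $p^{\mathrm T}(z_k-\bar x)\geqslant0$ by (2), and $p^{\mathrm T}(x_k-z_k)=\|p\|^2$ by (5). Adding these gives $p^{\mathrm T}(x_k-\bar x)\geqslant\|p\|^2$, so by (3),

$$\begin{aligned}\|x_{k+1}-\bar x\|^2\leqslant\|x_k-\bar x-p\|^2&\leqslant\|x_k-\bar x\|^2-\|p\|^2\\&\leqslant\|x_k-\bar x\|^2-\sigma^2\|\alpha_kd_k\|^4.\end{aligned} \tag{9}$$

Thus $\|x_k-\bar x\|^2$ decreases to a limit, and (9) forces $\alpha_kd_k\to0$. □

**Theorem 1** *Under Assumption A, every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a solution of (1). In particular, $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof:* By Lemma 2, $\{x_k\}$ is bounded, and hence so is $\{F_k\}$. By Lemma 1, so is $\{d_k\}$. Take a subsequence along which $(x_k,d_k)\to(x^*,d^*)$. Then $x^*\in\Omega$.

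Suppose that $F(x^*)\neq0$. By (8),

$$\varphi(x^*,d^*,0)=F(x^*)^{\mathrm T}d^*<0.$$

Hence $d^*\ne0$, and by continuity $\varphi(x^*,d^*,\rho^i)<0$ for some integer $i\geqslant0$. Fix this $i$. By continuity again, $\varphi(x_k,d_k,\rho^i)<0$ for all large $k$ in the subsequence. Step 2 takes the largest acceptable step, so for these $k$,

$$\|\alpha_kd_k\|\geqslant\rho^i\|d_k\|\to\rho^i\|d^*\|>0,$$

contrary to Lemma 2.

Therefore $x^*$ solves (1). By Lemma 2, $\|x_k-x^*\|$ is nonincreasing. It tends to zero along a subsequence, so $x_k\to x^*$. □

**Remark 2** Inequalities (8) and (9) involve one iteration at a time, so they also hold in a finite run. If $F_k\ne0$, then $\varphi(x_k,d_k,0)<0$, and Step 2 terminates by the continuity used above. If also $F(z_k)\neq0$, then (9) gives $x_{k+1}\ne x_k$, so the next direction is defined. Hence a run can end only at an exact zero of $F$. Either Step 4 stops at a solution, or $F(z_k)=0$. In the latter case Ref. 3 leaves $\lambda_k$ undefined, and $z_k$ solves (1) if it lies in $\Omega$.

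**Remark 3** Monotonicity was used only for the pairs $(x_{k-1},x_k)$ and $(z_k,\bar x)$. Monotonicity on $\Omega$ is therefore enough whenever $x_0$ and all $z_k$ lie in $\Omega$.

## EXAMPLES

The statement of Theorem 1 in Ref. 3 names only the Lipschitz condition (7), and monotonicity is defined there on $\Omega$. We show that Assumption A does not weaken that theorem: if any one of its other three conditions is dropped, even $\liminf_{k\to\infty}\|F_k\|=0$ can fail for an infinite run. In all the examples $\rho$ is arbitrary.

**Example 1** (no solution) Let $\Omega=\mathbb R$ and $F\equiv1$. Then $d_k=-1/r$ for $k\geqslant1$, the run is infinite, and $\|F_k\|=1$.

In the next two examples $\Omega=\mathbb R\times\{0\}$ and $x_k=(t_k,0)$. By Remark 1 we may take $s=(1,0)$ in (6) whenever $t_k\ne t_{k-1}$.

**Example 2** (monotonicity on $\Omega$ only) Let $F(t,y)=(y,t)$ and $t_0=1$. This mapping is monotone on $\Omega$, has $L=1$, and vanishes at the origin.

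Suppose that $t_0<\dots<t_k$. We have $d_0=(0,-1)$, while for $k\geqslant1$ we have $w=(r,1)$ and $d_k=(t_k/r)(1,-1)$. In both cases $F_k^{\mathrm T}d_k<0$, so Step 2 terminates at a point $z_k=(a,-b)$ with $a,b>0$. Then $\lambda_k>0$ by (4), and $t_{k+1}=t_k+\lambda_kb>t_k$. By induction the run is infinite, and $\|F_k\|=t_k\geqslant1$.

**Example 3** (no restriction on $L$) Let $r=\frac12$, $\sigma=10$, $t_0=\frac16$ and

$$F(t,y)=\big(1+\tfrac52t+2\max\{t,0\}-5y,\ \ 2+5t+\tfrac52y\big).$$

This mapping is Lipschitz continuous and satisfies

$$(F(u)-F(v))^{\mathrm T}(u-v)\geqslant\tfrac52\|u-v\|^2,\quad\forall u,v\in\mathbb R^2. \tag{10}$$

Its only zero is $\bar x=(-\frac25,0)\in\Omega$.

Suppose that $t_0>\dots>t_k>0$, and write $t=t_k$. If $k\geqslant1$, then $w=(5,5)$, and (6) gives

$$d_k=\tfrac15(4-2t,\,-2-5t),\qquad-F_k^{\mathrm T}d_k=\tfrac25t(2+17t),\qquad\|d_k\|=\tfrac15\sqrt{20+4t+29t^2}>\tfrac45.$$

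Both here and for $k=0$, we have $F_k^{\mathrm T}d_k<0$ and the second coordinate of $d_k$ is negative. So Step 2 terminates with $z_k\notin\Omega$, and $F(z_k)\neq0$.

We claim that $\|\alpha_kd_k\|<t$. For $k=0$, (4) and the Cauchy–Schwarz inequality give $\|\alpha_0d_0\|\leqslant1/\sigma<t_0$. For $k\geqslant1$, (10) and (4) give

$$\tfrac52\alpha_k\|d_k\|^2\leqslant(F(z_k)-F_k)^{\mathrm T}d_k\leqslant-F_k^{\mathrm T}d_k.$$

Hence $\|\alpha_kd_k\|\leqslant\frac15t(2+17t)<t$, because $t\leqslant\frac16$.

By (3) and (5), $|t_{k+1}-t|\leqslant\|\lambda_kF(z_k)\|\leqslant\|\alpha_kd_k\|<t$, so $t_{k+1}>0$. Inequality (9), whose proof does not involve $L$, then gives $t_{k+1}<t$. By induction the run is infinite, and $\|F_k\|>2$ for all $k$.

Thus some restriction on $L$ is necessary, even for strongly monotone mappings. We do not claim that $4-r$ is the best bound.
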